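# Sums of Squares Suffice: A Short Proof that Sliced Mutual Information Saturates

Claude

*Autonomous unpublished manuscript*

## Abstract

Semenenko et al. (2025) computed the Sliced Mutual Information (SMI) of two isotropically correlated Gaussian vectors in $\mathbb{R}^d$ and showed that it never exceeds $1/(d-1)$, however large the mutual information is. Their argument uses the Jacobi ensemble, two beta laws, a hypergeometric integral transform and sharp digamma inequalities. We prove the full statement without these tools. The closed form and the saturation value both come from the moments of a sum of Gaussian squares. The bound holds because the saturation values in dimensions $d$ and $d+1$ add up to exactly $1/(d-1)$.

## 1 Introduction

The mutual information (MI) of two random vectors measures how far their joint law is from a product:

$$\mathsf{I}(X;Y)=\mathsf{KL}\left[\mathbb{P}_{X,Y}\,\|\,\mathbb{P}_X\otimes\mathbb{P}_Y\right].$$

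Since MI is hard to estimate in high dimensions, Goldfeld and Greenewald (2021) proposed averaging it over one-dimensional projections. For independent uniform unit vectors $\theta$ and $\phi$, their *Sliced Mutual Information* (SMI) is

$$\mathsf{SI}(X;Y)=\mathbb{E}_{\theta,\phi}\,\mathsf{I}(\theta^\mathsf{T}X;\phi^\mathsf{T}Y).\tag{1}$$

Semenenko et al. (2025) showed that the two quantities can behave very differently. Their main theoretical result, Lemma 4.1, treats a Gaussian family in which MI diverges as the dimension grows or the correlation becomes perfect. SMI vanishes in the first regime and levels off in the second.

**Contribution.** We give an elementary proof of that result at full strength.

1. **One Representation.** Writing a random direction as a normalized Gaussian vector yields both the hypergeometric formula and the saturation value. The density of $\theta^\mathsf{T}\phi$ is never needed.
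2. **An Identity Instead of an Estimate.** The bound $1/(d-1)$ follows from an exact relation between consecutive dimensions and the non-negativity of SMI.

Section 2 fixes notation and lists the facts we quote. Section 3 reviews earlier work. Section 4 states the theorem and two by-products (see Section B for proofs), and Section 5 discusses them. The whole proof of the theorem consists of Lemma A.1 and the first proof in Section B.

## 2 Preliminaries

**Elements of Information Theory.** Logarithms are natural. A non-degenerate Gaussian vector with covariance $\Sigma$ has differential entropy $\frac12\log\det(2\pi e\Sigma)$ (Cover and Thomas, 2006, Theorem 8.4.1). Let $A,B$ be jointly Gaussian, with identity covariances and a cross-covariance $\mathrm{C}$ of operator norm below one. Then

$$\mathsf{I}(A;B)=\mathsf{h}(A)+\mathsf{h}(B)-\mathsf{h}(A,B)=-\tfrac12\log\det(\mathrm{I}-\mathrm{C}\mathrm{C}^\mathsf{T}).\tag{2}$$

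**Special Functions.** Write $(a)_n=a(a+1)\cdots(a+n-1)=\Gamma(a+n)/\Gamma(a)$. For $|z|<1$, the generalized hypergeometric function is defined by

$${}_3F_2(a_1,a_2,a_3;b_1,b_2;z)=\sum_{n\ge0}\frac{(a_1)_n(a_2)_n(a_3)_n}{(b_1)_n(b_2)_n}\,\frac{z^n}{n!}.$$

For $x>0$, the digamma function $\psi=\Gamma'/\Gamma$ satisfies the recurrence and duplication formulas (DLMF, Eqs. 5.5.2 and 5.5.8):

$$\psi(x+1)-\psi(x)=\frac1x,\qquad \psi(2x)=\tfrac12\psi(x)+\tfrac12\psi\left(x+\tfrac12\right)+\log2.\tag{3}$$

## 3 Background

The relevant work falls into three groups.

**SMI of Gaussian vectors.** Goldfeld and Greenewald (2021, Example 1) express Gaussian SMI through the correlation of the projections. This is the first step of the original proof and of ours. Goldfeld et al. (2022, Theorem 3) find the large-dimension asymptotics when the correlation stays away from one, which leaves out the saturated regime.

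**The original proof.** The theorem is due to Semenenko et al. (2025), and theirs is the only proof we know of. They obtain the Jacobi law for a block of a random orthogonal matrix using QR, CS and generalized singular value decompositions. From it they deduce beta laws for $(\theta^\mathsf{T}\phi)^2$ and $(1+\theta^\mathsf{T}\phi)/2$. The first law gives the closed form, once the logarithm is rewritten as a ${}_2F_1$ and Euler's integral transform is applied. The second gives the saturation value, which is then bounded by the two-sided digamma inequalities of Elezović et al. (2000).

The beta laws are classical, so one could shorten that proof by quoting them. The two separate beta computations, the transform and the inequalities would remain. Our proof removes these steps too.

**Gaussian representation of directions.** The devices we use are well known. Sampling a direction by normalizing a Gaussian vector appears in Muller (1959), and Folland (2001) explains how spherical moments follow from Gaussian ones. Semenenko et al. themselves use a ratio of sums of Gaussian squares and its logarithmic mean for a different bound, their Lemma C.2. The determinant factorization behind Section 4.1 is due to Bartlett (1933); see also Rouault (2007, Proposition 2.1). What we add is the short route from these facts to the theorem.

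## 4 Theoretical analysis

**Theorem 4.1.** (Semenenko et al. (2025, Lemma 4.1)) Let $X,Y\sim\mathcal{N}(0,\mathrm{I}_d)$ be jointly Gaussian with cross-covariance $\rho\,\mathrm{I}_d$, where $|\rho|<1$. Then

$$\mathsf{I}(X;Y)=-\frac d2\log(1-\rho^2),\qquad \mathsf{SI}(X;Y)=\frac{\rho^2}{2d}\,{}_3F_2\left(1,1,\frac32;\frac d2+1,2;\rho^2\right).\tag{4}$$

As $d\to\infty$, we have $\mathsf{SI}(X;Y)\to0$, while $\mathsf{I}(X;Y)\to+\infty$ if $\rho\ne0$. As $\rho^2\to1$, we have $\mathsf{I}(X;Y)\to+\infty$, while for $d\ge2$

$$L_d:=\lim_{\rho^2\to1}\mathsf{SI}(X;Y)=\psi(d-1)-\psi\left(\frac{d-1}2\right)-\log2\le\frac1{d-1}.\tag{5}$$

The two side conditions are implicit in the original statement. For $\rho=0$, MI is zero. For $d=1$, SMI equals MI and the expressions on the right of (5) are undefined.

The idea of the proof is as follows. Let $S_m$ be the sum of the squares of the first $m$ terms of an i.i.d. standard normal sequence. At perfect correlation, the fraction of the variance of one projection that the other leaves unexplained is distributed as $S_{d-1}/S_d$. So $L_d$ is the mean increase of $\frac12\log S_m$ when the $d$-th square is added. Adding two squares raises the argument of $\psi$ by one, which gives

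$$L_d+L_{d+1}=\frac1{d-1}.\tag{6}$$

For example, $L_2=\log2$, $L_3=1-\log2$ and $L_4=\log2-\frac12$.

***Remark* 4.2.** Identity (6) also sharpens the bound. Each term of the series in (4) is non-increasing in $d$, so $L_{d+1}\le L_d$. Hence (6) gives $L_d\ge\frac1{2(d-1)}$, and likewise $L_{d+1}\ge\frac1{2d}$. Substituting the latter into (6) yields

$$\frac1{2(d-1)}\le L_d\le\frac1{d-1}-\frac1{2d}.$$

### 4.1 Extension to higher-rank slicing

The $k$-sliced mutual information $\mathsf{SI}_k$ (Goldfeld et al., 2022) replaces $\theta,\phi$ in (1) by independent uniform $d\times k$ matrices $\Theta,\Phi$ with orthonormal columns. Semenenko et al. (2025, Proposition 4.2 and Remark 4.3) explain its decay through an eigenvalue integral. Sums of squares give its saturation value directly.

**Proposition 4.3.** Let $X,Y$ be as in Theorem 4.1. If $1\le k\le d/2$, then

$$\sup_{|\rho|<1}\mathsf{SI}_k(X;Y)=\lim_{\rho^2\to1}\mathsf{SI}_k(X;Y)=\sum_{i,j=0}^{k-1}L_{d-i-j}\le\frac{k^2}{d-2k+1}.$$

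If $d/2<k\le d$, then $\mathsf{SI}_k(X;Y)\ge\frac{2k-d}{d}\,\mathsf{I}(X;Y)$.

## 5 Discussion

**Results.** Theorem 4.1 follows from the Gaussian entropy formula, polar coordinates, the logarithmic series and the two identities in (3). The duplication formula serves only to put the limit in its published form. The bound $1/(d-1)$ does not depend on it.

**Impact.** For this Gaussian family, the plateau of SMI is asymptotic to $1/(2d)$, and $k$-SMI has a finite plateau exactly when $k\le d/2$. Semenenko et al. (2025, Section G.1) report empirical saturation even for $k=d-1$. For the Gaussian pair with $d\ge3$, Proposition 4.3 shows that the exact quantity is unbounded in that case.

**Limitations.** Like the theorem itself, our argument concerns isotropic Gaussian vectors. For $k>1$ we determine the limit as $\rho^2\to1$, but give no closed form at a fixed $\rho$.

## A Supplementary theory

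Let $Z_1,Z_2,\dots$ be independent $\mathcal{N}(0,1)$ variables, and put $S_m=Z_1^2+\dots+Z_m^2$. The following textbook lemma is proved for completeness.

**Lemma A.1.** The direction $(Z_1,\dots,Z_m)/\sqrt{S_m}$ is uniform on the unit sphere and independent of $S_m$. Moreover, $\log S_m$ is integrable, and

$$\mathbb{E}\,S_m^n=2^n\left(\tfrac m2\right)_n,\qquad \mathbb{E}\log S_m=\log2+\psi\left(\tfrac m2\right).$$

*Proof of Lemma A.1.* In polar coordinates, the Gaussian law is proportional to the product measure $r^{m-1}e^{-r^2/2}\,\mathrm{d}r\,\mathrm{d}\theta$. This proves the first claim. It also shows that $S_m/2$ has density $t^{a-1}e^{-t}/\Gamma(a)$ on $(0,\infty)$, where $a=m/2$. The integrals of $t^n$ and $\log t$ against this density converge absolutely and equal $\Gamma(a+n)/\Gamma(a)$ and $\Gamma'(a)/\Gamma(a)$. $\square$

## B Complete proofs

*Proof of Theorem 4.1.* Formula (2) with $\mathrm{C}=\rho\,\mathrm{I}_d$ gives the value of $\mathsf{I}(X;Y)$, and hence both of its limits.

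**Reduction.** For fixed unit vectors $\theta,\phi$, the projections $\theta^\mathsf{T}X$ and $\phi^\mathsf{T}Y$ are jointly Gaussian, with unit variances and covariance $\rho\,\theta^\mathsf{T}\phi$. When $\theta$ is uniform, the law of $\theta^\mathsf{T}\phi$ does not depend on $\phi$. We may therefore take $\phi=e_d$ and $\theta=(Z_1,\dots,Z_d)/\sqrt{S_d}$. By (2),

$$\mathsf{SI}(X;Y)=-\tfrac12\,\mathbb{E}\log(1-\rho^2U),\qquad U=Z_d^2/S_d.\tag{7}$$

**Closed form.** By Lemma A.1, $U$ is independent of $S_d$. Their product $Z_d^2$ has the law of $S_1$, so

$$\mathbb{E}\,U^n=\frac{\mathbb{E}\,S_1^n}{\mathbb{E}\,S_d^n}=\frac{(1/2)_n}{(d/2)_n}.$$

Expand the logarithm in (7). All terms are non-negative, so we may take expectations term by term:

$$\mathsf{SI}(X;Y)=\sum_{n\ge1}\frac{(1/2)_n}{(d/2)_n}\,\frac{\rho^{2n}}{2n}=\frac{\rho^2}{2d}\sum_{n\ge0}\frac{(3/2)_n}{(d/2+1)_n}\,\frac{\rho^{2n}}{n+1}.$$

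This is the series in (4), because $\frac1{n+1}=\frac{(1)_n(1)_n}{(2)_n\,n!}$.

**Saturation value.** Let $d\ge2$ and $x=\frac{d-1}2$. Since $1-U=S_{d-1}/S_d$, monotone convergence and Lemma A.1 show that (7) increases, as $\rho^2\uparrow1$, to

$$L_d=\tfrac12\left(\mathbb{E}\log S_d-\mathbb{E}\log S_{d-1}\right)=\tfrac12\left(\psi\left(x+\tfrac12\right)-\psi(x)\right).\tag{8}$$

By duplication (3), this equals $\psi(2x)-\psi(x)-\log2$, the value in (5).

**Bound and decay.** Add (8) for $d$ and $d+1$, and apply the recurrence in (3):

$$L_d+L_{d+1}=\tfrac12\left(\psi(x+1)-\psi(x)\right)=\frac1{d-1}.$$

SMI is non-negative, so $L_{d+1}\ge0$. Hence $0\le\mathsf{SI}(X;Y)\le L_d\le\frac1{d-1}$ for every $\rho$. This completes (5) and shows that $\mathsf{SI}(X;Y)\to0$ as $d\to\infty$. $\square$

*Proof of Proposition 4.3.* Let $\mathrm{G}$ be a $d\times k$ matrix of independent $\mathcal{N}(0,1)$ entries. Let $\mathrm{G}_m$ consist of its first $m$ rows, and put $\mathrm{W}_m=\mathrm{G}_m^\mathsf{T}\mathrm{G}_m$, with $\mathrm{W}_0=0$. The matrix $\Theta=\mathrm{G}\mathrm{W}_d^{-1/2}$ has orthonormal columns and an orthogonally invariant law, so it is uniform. As before, we may fix $\Phi=(e_{d-k+1},\dots,e_d)$. Put $\mathrm{M}=\Theta^\mathsf{T}\Phi\Phi^\mathsf{T}\Theta$, whose eigenvalues lie in $[0,1]$. By (2) and the choice of $\Phi$,

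$$\mathsf{SI}_k(X;Y)=-\tfrac12\,\mathbb{E}\log\det(\mathrm{I}-\rho^2\mathrm{M}),\qquad \mathrm{I}-\mathrm{M}=\mathrm{W}_d^{-1/2}\,\mathrm{W}_{d-k}\,\mathrm{W}_d^{-1/2}.$$

Suppose $k>d/2$. Since $\mathrm{W}_{d-k}$ has rank at most $d-k$, at least $2k-d$ eigenvalues of $\mathrm{M}$ equal one. Each contributes $-\frac12\log(1-\rho^2)=\mathsf{I}(X;Y)/d$, and the other contributions are non-negative. This proves the second claim.

Suppose $k\le d/2$. For $m\ge k$, Gram–Schmidt expresses $\det\mathrm{W}_m$ as the product of the squared distances from each column of $\mathrm{G}_m$ to the span of the preceding columns. Conditioning on the preceding columns shows that these factors have the laws of $S_m,\dots,S_{m-k+1}$. By monotone convergence, $\mathsf{SI}_k(X;Y)$ therefore increases, as $\rho^2\uparrow1$, to

$$\tfrac12\,\mathbb{E}\log\frac{\det\mathrm{W}_d}{\det\mathrm{W}_{d-k}}=\tfrac12\sum_{i=0}^{k-1}\left(\mathbb{E}\log S_{d-i}-\mathbb{E}\log S_{d-i-k}\right)=\sum_{i,j=0}^{k-1}L_{d-i-j},$$

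where the last equality telescopes (8). By (5), each of the $k^2$ terms is at most $1/(d-2k+1)$. $\square$
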